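# Canonical correlation coefficients of Gaussian vectors in arbitrary dimensions: finite rank case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$ be jointly Gaussian, with a cross-covariance matrix of bounded rank, and observed $n$ times. Bao, Hu, Pan and Zhou found the phase transition of the largest sample canonical correlations when $p/n$ and $q/n$ have positive limits whose sum is less than one. We remove this hypothesis, together with all separation hypotheses on the population correlations. We assume only that the number of nontrivial sample correlations tends to infinity, and we determine all joint limit laws of the largest ones. If $|n-p-q|\to\infty$, one explicit parameter per spike decides whether it is supercritical, critical or invisible. If $n-p-q$ stays bounded, a different transition takes place at the hard edge. The proof rests on an exact determinant equation and on estimates for the Jacobi ensemble whose constants do not depend on the dimensions.

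*Keywords:* canonical correlation analysis, MANOVA ensemble, finite rank perturbation, largest eigenvalues, hard edge.

## 1. Introduction

Canonical correlation analysis (CCA) describes the dependence between $\mathbf x$ and $\mathbf y$ through the eigenvalues $r_1\ge r_2\ge\cdots$ of $\Sigma_{yy}^{-1}\Sigma_{yx}\Sigma_{xx}^{-1}\Sigma_{xy}$. Given $n$ independent observations of the centered Gaussian vector $(\mathbf x',\mathbf y')'$, these are estimated by the eigenvalues of $S_{yy}^{-1}S_{yx}S_{xx}^{-1}S_{xy}$.

Bao, Hu, Pan and Zhou [2] studied the finite rank case under the hypothesis
$$p/n\to y_1>0,\qquad q/n\to y_2>0,\qquad y_1+y_2<1.\tag{1.1}$$
They found a threshold $r_c$. Spikes above it produce outliers with Gaussian-type fluctuations, and the remaining top eigenvalues follow the Tracy–Widom law. Their fluctuation theorems require the spikes to be separated from $r_c$, from $1$ and, unless equal, from each other.

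Ma and Yang [17] and Yang [22] extended these results to non-Gaussian data, and [22] allows nearly equal spikes. Further results on outliers are in [7, 13]. Bykhovskaya, Gorin and Sodin [8] treated a spike in the critical window by means of their Airy–Green function. All these works assume proportional dimensions with $(p+q)/n$ bounded away from $1$. For other models, several critical spikes are studied in [3, 4], extreme aspect ratios in [4, 11], and a spiked hard edge in [20].

In this paper (1.1) is dropped. Let $p\ge q$, and put
$$N=\min(p,q,n-p,n-q),\quad a=n-p-q,\quad a_-=\max(-a,0),\quad A=p-q,\quad B=|a|,$$
so that $n=2N+A+B$.

**Assumption 1.1** (On the dimensions). $N\to\infty$ as $n\to\infty$.

**Assumption 1.2** (On the rank). For a fixed $k$, we have $1>r_1\ge\dots\ge r_k\ge0=r_{k+1}$. The $r_i$ may depend on $n$ in any way.

Almost surely, $a_-$ sample eigenvalues equal $1$ for dimensional reasons. We discard them and denote the others by $1>\lambda_1>\dots>\lambda_N>0$. Thus Assumption 1.1 says only that the number of nontrivial eigenvalues diverges. Set $c_1=p/n$, $c_2=q/n$, and
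$$\vartheta=(1-c_1)(1-c_2),\quad \varpi=c_1c_2,\quad \Delta=\sqrt{\vartheta\varpi},\quad d_0=c_1+c_2-2c_1c_2,\quad d_\pm=d_0\pm2\Delta,$$
$$r_c=\sqrt{\varpi/\vartheta},\qquad \sigma^3=\frac{d_+^2(1-d_+)^2}{n^2\Delta}.$$

### 1.1. The null case: Jacobi ensemble

Let $\mathrm{Jac}(m,A,B)$ be the law on $1>\mu_1>\dots>\mu_m>0$ with density proportional to
$$\prod_{i<j}(\mu_i-\mu_j)\prod_j\mu_j^{(A-1)/2}(1-\mu_j)^{(B-1)/2}.$$
If $\mathbf x$ and $\mathbf y$ are independent, then $(\lambda_j)\sim\mathrm{Jac}(N,A,B)$; see [14, 19]. For $a<0$ this follows by passing to the orthogonal complements of the two row spaces. We use the following result of Holcomb and Moreno Flores [12, Theorems 4 and 9]. Convergence of a sequence of eigenvalues always refers to finite-dimensional distributions.

**Theorem 1.3.** Let $\mu\sim\mathrm{Jac}(m,A,B)$ and $m\to\infty$.

(i) If $m=N$, and $A/m$ and $B/m$ are positive constants, then $((\mu_j-d_+)/\sigma)_j\Rightarrow(\mathfrak a_j)_j$, the Airy$_1$ point process $\mathfrak a_1>\mathfrak a_2>\cdots$.

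(ii) If $B$ is fixed and $A=A(m)\ge1$, then $(m(m+A)(1-\mu_j))_j\Rightarrow(\mathfrak b_j)_j$, the Bessel point process $0<\mathfrak b_1<\mathfrak b_2<\cdots\uparrow\infty$, whose law depends only on $B$.

The soft edge theorem of [12] excludes $1\ll B\ll m$. For Laguerre ensembles this range is treated by Li, Valkó and Xu [16]. The Jacobi statement that we need is proved in Section 8.

### 1.2. Finite rank case

Assumptions 1.1 and 1.2 are in force throughout. Define $\gamma(r)=d_0+\vartheta r+\varpi/r$ and, for $r_c<r<1$,
$$\tau(r)^2=\frac{(1-r)^2(2\vartheta r+d_0)}{n\gamma'(r)},\qquad \xi(r)=\sqrt n\,\tau(r)\gamma'(r).$$
The functions $\gamma$ and $\xi$ are those of [2]. Write $\gamma_i=\gamma(\max(r_i,r_c))$. We measure the strength of a spike by
$$w_i=\sqrt{\Delta/\sigma}\,\Big(\frac{r_i}{r_c}-1\Big).$$

We say that we are in the *soft regime* if $|a|\to\infty$ and $w_i\to\omega_i\in[-\infty,\infty]$ for each $i\le k$. In that case $k_0$ denotes the number of $i$ with $\omega_i=+\infty$.

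**Theorem 1.4** (Limits). For each fixed $i$, $\lambda_i-\gamma_i\to0$ almost surely. In the soft regime, moreover:

(i) (Outliers) For $i\le k_0$, we have $(\gamma_i-d_+)/\sigma\to\infty$, and both $\frac{\lambda_i-d_+}{\gamma_i-d_+}$ and $\frac{1-\lambda_i}{1-\gamma_i}$ tend to $1$ in probability.

(ii) (Sticking eigenvalues) For fixed $i>k_0$, we have $\lambda_i-d_+=O_p(\sigma)$.

A GOE matrix is a symmetric matrix with independent $N(0,1+\delta_{ij})$ entries on and above the diagonal.

**Theorem 1.5** (Fluctuations of the outliers). In the soft regime, suppose that $u_{ij}=\lim (r_j-r_i)/\tau(r_i)\in[-\infty,\infty]$ exists for $i,j\le k_0$. The relation $|u_{ij}|<\infty$ partitions $\{1,\dots,k_0\}$ into intervals. For each such interval $J$, with first element $i$, the vector
$$\Big(\frac{\sqrt n(\lambda_j-\gamma_i)}{\xi(r_i)}\Big)_{j\in J}$$
converges in law to the ordered eigenvalues of $\mathrm{diag}(u_{ij})_{j\in J}+G_J$. The convergence is joint, and the $G_J$ are independent GOE matrices.

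Let $\operatorname{ind}$ denote the number of positive eigenvalues of a symmetric matrix, and let $\beta_j=(3\pi j/2)^{2/3}$. For i.i.d. $g_j\sim N(0,I_l)$ independent of $(\mathfrak a_j)$, put
$$\mathcal G(x)=\lim_{L\to\infty}\Big(\sum_{j\le L}\frac{g_jg_j'}{x-\mathfrak a_j}-\frac2\pi\sqrt{\beta_L}\,I_l\Big).$$
The limit exists in probability by Lemma 3.4 below. This is the matrix form of the Airy–Green function of [8]. For an $l\times l$ diagonal matrix $\Omega$, set
$$\Lambda_i(\Omega)=\sup\big\{x:\ \#\{j:\mathfrak a_j>x\}+\operatorname{ind}(\mathcal G(x)+\Omega)\ge i\big\}.$$
The count on the right is nonincreasing in $x$, because $\mathcal G$ decreases between its poles and has residues of rank one. For $l=0$ we have $\Lambda_i=\mathfrak a_i$. For $l=1$ the $\Lambda_i$ are the roots of $\mathcal G(x)=-\Omega$.

**Theorem 1.6** (Fluctuations of the sticking eigenvalues). In the soft regime, let $\Omega$ be the diagonal matrix formed by the finite $\omega_i$.

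(i) We have $((\lambda_{k_0+i}-d_+)/\sigma)_i\Rightarrow(\Lambda_i(\Omega))_i$. This holds jointly with Theorem 1.5, and the two limits are independent.

(ii) If $a\to-\infty$, then every $\omega_i$ is $-\infty$. Hence the limit is the Airy$_1$ process, whatever the spikes are.

(iii) If $a\to+\infty$ and no $\omega_j$ is finite, there is a coupling with the eigenvalues $\mathring\lambda_i$ of a null CCA matrix with the same $p,q,n$ such that, for fixed $i$,
$$\lambda_{k_0+i}-\mathring\lambda_i=O_p\Big(\sigma\big/\min\big(|w_1|,\dots,|w_k|,\sqrt{\Delta/\sigma}\big)\Big).$$

The last theorem concerns $p+q=n+O(1)$. Here $\mathcal W_l(m)$ is the $l\times l$ Wishart law with $m$ degrees of freedom and identity covariance; it is the point mass at zero if $m=0$.

**Theorem 1.7** (The hard edge). Suppose that $a$ is constant and $v_i:=pq(1-r_i)/n\to\bar v_i\in[0,\infty]$. Let $\bar{\mathsf v}$ be the $l\times l$ diagonal matrix of the finite $\bar v_i$. Take $(\mathfrak b_j)$, $g_j\sim N(0,I_l)$ and $D_0\sim\mathcal W_l(a_-)$ independent.

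(i) We have $(pq(1-\lambda_i))_i\Rightarrow(\Xi_i)_i$, where
$$\Xi_i=\inf\Big\{y>0:\ \#\{j:\mathfrak b_j<y\}+\operatorname{ind}\Big(\sum_j\frac{y\,g_jg_j'}{\mathfrak b_j-y}-D_0-\bar{\mathsf v}\Big)\ge i\Big\}.$$

(ii) $\Xi_i=0$ exactly when $i\le\#\{j:\bar v_j=0\}-a_-$. There is a coupling with independent $W\sim\mathcal W_k(B+k)$ and $W_0\sim\mathcal W_k(a_-)$ such that, for these $i$, $pq(1-\lambda_i)/\ell_i\to1$ in probability. Here $\ell_1\le\dots\le\ell_k$ are the eigenvalues of $W(W_0+\mathrm{diag}(v_1,\dots,v_k))$.

**Remark 1.8.** Every sequence satisfying Assumptions 1.1 and 1.2 has a subsequence to which either Theorems 1.5 and 1.6 or Theorem 1.7 apply. The list of limit laws is therefore complete. Under the hypotheses of [2] we recover their limits and limit laws, and Theorem 1.6(iii) improves their sticking bound $n^{-1+\varepsilon}$ to $O_p(n^{-1})$. We do not treat non-Gaussian data or growing rank.

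**Remark 1.9.** The scales can be far from those under (1.1).

- If $1\ll q\ll p\ll n$, then $r_c\sim\sqrt{pq}/n$ and $\sigma\sim p^{1/2}q^{-1/6}/n$. The critical window has relative width $q^{-1/3}$.
- If $p\sim q\sim n/2$ and $1\ll a\ll n$, then $1-r_c\sim2a/n$ and $\sigma\asymp a^{4/3}/n^2$. The critical window has width of order $a^{2/3}/n$.

### 1.3. Organization and notations

Section 2 gives applications, and Section 3 states the estimates that we need in the null case. Section 4 derives the determinant equation. Sections 5–7 prove the theorems, and Section 8 proves the lemmas of Section 3.

We write $\chi(z)=z(1-z)$, $\|\cdot\|_m$ for the norm in $L^m(\mathbb P)$, and $\preceq$ for the order of symmetric matrices. The constants $c,C$, and those in $\asymp$, depend only on $k$ and on the order of the moments involved. We pass to subsequences freely, and in particular assume that $a$ has constant sign.

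## 2. Applications

### 2.1. Testing for independence

Let $q_\alpha$ be the $1-\alpha$ quantile of the Tracy–Widom law of $\mathfrak a_1$. By Theorem 1.6, the test that rejects when $\lambda_1>d_++\sigma q_\alpha$ has asymptotic level $\alpha$ whenever $|a|\to\infty$. Its power tends to $1$ if $\omega_1=+\infty$, and to $\alpha$ if $\omega_1=-\infty$. In particular, when $p+q-n\to\infty$, it has no power beyond its level against any alternative of bounded rank.

### 2.2. Estimating the number and the values of the spikes

In the soft regime, let $t_n\to\infty$ with $t_n\sigma=o(\gamma_i-d_+)$ for $i\le k_0$. By Theorem 1.4, $\#\{i:\lambda_i>d_++t_n\sigma\}$ equals $k_0$ with probability tending to one.

Let $\hat r_i=\gamma^{-1}(\lambda_i)$, with the inverse taken on $[r_c,\infty)$. If $\{i\}$ is one of the intervals in Theorem 1.5, that theorem and Lemma 3.1(iv) give
$$(\hat r_i-r_i)/\tau(\hat r_i)\Rightarrow N(0,2).$$
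The resulting confidence interval remains valid when $r_i$ tends to $0$ or to $1$.

## 3. Preliminaries

Direct computation gives
$$\begin{gathered}\Delta=\vartheta r_c,\quad \gamma(r)-d_+=\frac{\vartheta(r-r_c)^2}{r},\quad 1-\gamma(r)=\frac{\vartheta(1-r)(r-r_c^2)}r,\quad \vartheta(1-r_c^2)=\frac an,\\ n^2d_+d_-=A^2,\qquad n^2(1-d_+)(1-d_-)=B^2,\qquad \chi(d_+)=n\sigma^{3/2}\Delta^{1/2}.\end{gathered}\tag{3.1}$$
In particular, $1-d_+=\vartheta(1-r_c)^2$, and $r_c<1$ if and only if $a>0$.

Wachter's measure [21] with total mass $N$ is
$$\nu(dt)=\frac{n}{2\pi}\frac{\sqrt{(d_+-t)(t-d_-)}}{\chi(t)}\,dt\quad\text{on }[d_-,d_+].$$
Its Stieltjes transform is
$$s(z)=\int\frac{\nu(dt)}{z-t}=\frac12\Big(\frac B{1-z}-\frac Az-f(z)\Big),\qquad f(z)=\frac{n\sqrt{(z-d_-)(z-d_+)}}{\chi(z)}.\tag{3.2}$$
The functions $s$ and $\tilde s=s+f$ are the two roots in $S$ of
$$S^2+\Big(\frac Az-\frac B{1-z}\Big)S+\frac{N(N+A+B)}{\chi(z)}=0.\tag{3.3}$$
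Put $V(z)=-s'(z)$.

**Lemma 3.1.** Suppose that $B\to\infty$.

(i) The quantities $\sigma/\Delta$, $\sigma/(1-d_+)$, $n\sigma^2/d_+$ and $B\sigma^2/(1-d_+)^2$ tend to $0$.

(ii) For $0<\kappa\le1-d_+$, we have $\kappa^2V(d_++\kappa)\asymp(\min(\kappa,\Delta)/\sigma)^{3/2}$.

(iii) Locally uniformly for $\Im\zeta\ge0$, we have $\sigma(s(d_++\sigma\zeta)-s(d_+))\to-\sqrt\zeta$. Also $\nu([d_+-\sigma t,d_+])\to\frac2{3\pi}t^{3/2}$ for $t>0$.

(iv) If $r<1$ and $\sqrt{\Delta/\sigma}(r/r_c-1)\to\infty$, then $(\gamma(r)-d_+)/\sigma\to\infty$ and $\tau(r)=o(\min(r-r_c,1-r))$. Consequently, changing $r$ by $O(\tau(r))$ changes each of $r$, $1-r$, $\gamma-d_+$, $1-\gamma$, $\gamma'$ and $\tau$ by a factor $1+o(1)$.

In the next three lemmas $\mu\sim\mathrm{Jac}(N-k,A,B)$, and
$$S(z)=\sum_j\frac1{z-\mu_j},\qquad x_j=\frac{\mu_j-d_+}\sigma.$$

**Lemma 3.2.** For all $N>k$, $A,B\ge0$, integers $m\ge2$, and $z$ with $\eta=\Im z>0$,
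$$\|S(z)-s(z)\|_m\le\frac C\eta\Big(1+\frac1{\eta|\Im s(z)|}\Big).$$

**Lemma 3.3.** Suppose that $B\to\infty$.

(i) $\lim_{K\to\infty}\limsup_n\mathbb P(x_1>K)=0$.

(ii) For large $n$ and $\sigma\le\kappa\le1-d_+$,
$$\Big\|\mathbf 1\{\mu_1\le d_++\kappa/4\}\sup_{|z-d_+-\kappa|\le\kappa/4}|S(z)-s(z)|\Big\|_4\le \frac C\kappa.$$

For i.i.d. $g_j\sim N(0,I_k)$ independent of $\mu$, define
$$R^\circ(z)=\sum_j\frac{g_jg_j'}{z-\mu_j},\qquad \mathcal G_n(x)=\sigma\big(R^\circ(d_++\sigma x)-s(d_+)I\big).$$

**Lemma 3.4.** Suppose that $B\to\infty$. Then $(x_j)\Rightarrow(\mathfrak a_j)$, and for all $K,\varepsilon>0$,
$$\lim_{L\to\infty}\limsup_n\mathbb P\Big(\sup_{|x|\le K}\Big\|\mathcal G_n(x)-\sum_{j\le L}\frac{g_jg_j'}{x-x_j}+\frac2\pi\sqrt{\beta_L}\,I\Big\|>\varepsilon\Big)=0.$$
Hence the limit defining $\mathcal G$ exists in probability, and $((x_j),\mathcal G_n)\Rightarrow((\mathfrak a_j),\mathcal G)$. As $x\to+\infty$, we have $\mathcal G(x)+\sqrt x\,I\to0$ in probability.

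We also use the Holley–Preston inequality [15, Theorem 2.2]. If two probability densities on $\mathbb R^L$ satisfy $f_1(u\wedge u')f_2(u\vee u')\ge f_1(u)f_2(u')$, then $f_1$ is stochastically smaller than $f_2$ in the coordinatewise order. The function $(t,t')\mapsto(t-t')_+$ is log-supermodular, so we obtain the following.

**Lemma 3.5.** For $e=1,2$, let $f_e$ be the density proportional to $\prod_{i<j}(u_i-u_j)_+\prod_i\psi_e(u_i)$. If $\psi_1(t)\psi_2(t')\ge\psi_1(t')\psi_2(t)$ whenever $t<t'$, then $f_1$ is stochastically smaller than $f_2$.

## 4. Determinant equation

Let $X$ and $Y$ be the $p\times n$ and $q\times n$ data matrices. Let $X_1,Y_1$ be their first $k$ rows, and $Y_2$ the remaining rows of $Y$. By invariance of CCA we may assume that
$$Y_1=\mathsf r^{1/2}X_1+(I-\mathsf r)^{1/2}W_1,\qquad \mathsf r=\mathrm{diag}(r_1,\dots,r_k),$$
where $X,W_1,Y_2$ are independent with i.i.d. standard normal entries. With $P$ the projection onto the row space of $X$, put
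$$E=Y_1PY_1',\qquad H=Y_1(I-P)Y_1',\qquad Q=E+H.$$

The reduction below is a block version of the first step in the bidiagonalization of Edelman and Sutton [10]. Equations of a related kind are the starting point of [2, 7, 8].

**Lemma 4.1.** Let $N>k$. On an extension of the probability space there exist $\mu\sim\mathrm{Jac}(N-k,A,B)$, i.i.d. $g_j\sim N(0,I_k)$, $D\sim\mathcal W_k(n-q)$ and $D_0\sim\mathcal W_k(a_-)$, independent of each other and of $(X,Y_1)$, with the following property. Put
$$U=Q^{1/2}D^{-1/2},\qquad R(z)=R^\circ(z)-\frac{D_0}{1-z},$$
$$M_n(z)=(1-z)E-zH+\chi(z)UR(z)U'.$$
Then almost surely, for all but finitely many $z\in(0,1)$,
$$\#\{i:\lambda_i>z\}=\#\{j:\mu_j>z\}+\operatorname{ind}M_n(z).\tag{4.1}$$

*Proof.* The left side of (4.1) equals $\operatorname{ind}(Y(P-z)Y')-a_-$. Condition on $(X,Y_1)$, and set
$$Z=Q^{-1/2}Y_1,\qquad \Theta=ZPZ',\qquad \Pi=(\Theta-\Theta^2)^{1/2}.$$
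Almost surely $\Pi$ is invertible. The rows of $Z$ and of $\Pi^{-1}(ZP-\Theta Z)$ form an orthonormal basis of a $P$-invariant space. In this basis $P$ acts as $\begin{pmatrix}\Theta&\Pi\\\Pi&I-\Theta\end{pmatrix}$. Complete the basis so that, on the remaining $n-2k$ coordinates, $P$ is a fixed coordinate projection $P_0$ of rank $p-k$.

In these coordinates $Y_2=(*,G,Y_0)$, with i.i.d. standard normal entries. Row operations remove the block $*$. Thus $Y(P-z)Y'$ is congruent to
$$\begin{pmatrix}\Theta-z&\Pi G'\\G\Pi&G(I-\Theta-z)G'+N_0\end{pmatrix},\qquad N_0=Y_0(P_0-z)Y_0'.$$
Since $(1-\theta-z)(\theta-z)-\theta(1-\theta)=-\chi(z)$, the Schur complement of $\Theta-z$ is $N_0-\chi(z)G(\Theta-z)^{-1}G'$. The matrix therefore has the same inertia as
$$\begin{pmatrix}\Theta-z&\sqrt{\chi(z)}\,G'\\\sqrt{\chi(z)}\,G&N_0\end{pmatrix}.$$
Taking the other Schur complement gives
$$\operatorname{ind}(Y(P-z)Y')=\operatorname{ind}N_0+\operatorname{ind}\big(\Theta-z-\chi(z)G'N_0^{-1}G\big).$$

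Write $N_0=C_0^{1/2}(J_0-z)C_0^{1/2}$, where $C_0=Y_0Y_0'\sim\mathcal W_{q-k}(n-2k)$. The matrix $J_0$ is independent of $C_0$. It is a null CCA matrix with parameters $(p-k,q-k,n-2k)$, so its spectrum consists of $\mu\sim\mathrm{Jac}(N-k,A,B)$ and $a_-$ ones.

Integrating out $C_0$ shows that $F=C_0^{-1/2}G$ has density proportional to $\det(I+F'F)^{-(n-k)/2}$. The same computation gives this density for $\mathsf gD^{-1/2}$, where $\mathsf g$ is a $(q-k)\times k$ standard Gaussian matrix. This is Dickey's duality [9]. The law of $F$ is invariant under left rotations, so we may diagonalize $J_0$ and obtain
$$-G'N_0^{-1}G=D^{-1/2}R(z)D^{-1/2}.\tag{4.2}$$
Conjugation by $Q^{1/2}$ now gives (4.1). ∎

## 5. Limits

We prove Theorem 1.4 with Theorems 1.5–1.7 granted. Their proofs do not use this section.

Part (i) follows from Theorem 1.5 and Lemma 3.1(iv), and part (ii) follows from Theorem 1.6. For $i>k_0$, (3.1) gives $0\le\gamma_i-d_+\le\sigma\max(w_i,0)^2\to0$, where $w_i=0$ is understood for $i>k$. If $a$ is constant, then $\lambda_i$, $d_+$ and $\gamma_i$ all tend to $1$. Hence $\lambda_i-\gamma_i\to0$ in probability along every sequence.

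It remains to show concentration. Given $(X_1,Y_1)$, the row spaces of $X$ and $Y$ are the images of fixed spaces under two independent Haar elements of $SO(n-k)$, which fix the rows of $X_1$ and of $Y_1$ respectively. The eigenvalue $\lambda_i$ is an eigenvalue of a product of the two projections, so it is $C$-Lipschitz in these elements. By [18, Theorem 5.17], it differs from its conditional mean by more than $\varepsilon$ with probability at most $2e^{-cn\varepsilon^2}$.

The conditional mean depends only on the $k$ principal angles between the row spaces of $X_1$ and $Y_1$. It is $C$-Lipschitz in them, because a rotation within $\varepsilon$ of the identity changes $\lambda_i$ by at most $2\varepsilon$. These angles are within $\varepsilon$ of $\arccos\sqrt{r_j}$ outside an event of exponentially small probability, uniformly in $\mathsf r$. The Borel–Cantelli lemma completes the proof. ∎

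## 6. Fluctuations of the outliers

In this section $a\to+\infty$, so $c_2\le1/2$ and $R=R^\circ$. For $r\in[r_c,1)$, put
$$z=\gamma(r),\qquad \theta=c_1+(1-c_1)r,\qquad h=z-\theta=c_2\theta(1-r)/r.$$
Since $\sqrt{(z-d_-)(z-d_+)}=\vartheta r-\varpi/r$, formula (3.2) gives
$$\chi(z)s(z)=(n-q)h.\tag{6.1}$$
Define
$$T(r)=(1-z)E-zH+\chi(z)s(z)UU',$$
$$\varsigma(r)^2=n\Big((1-r)(1-\theta)(2\theta-c_1)+\frac{h^2}{1-c_2}\Big),\qquad e_\alpha=\max\Big(\frac{r_\alpha}r,\frac{1-r_\alpha}{1-r}\Big).$$

**Lemma 6.1.** For any sequence $r\in[r_c,1)$,
$$T(r)=(n-p)(\mathsf r-rI)+\varsigma(r)\Gamma,\qquad \Gamma_{\alpha\beta}=O_p(\sqrt{e_\alpha e_\beta}).$$
Suppose that $r_\alpha/r\to1$ and $(1-r_\alpha)/(1-r)\to1$ for $\alpha\in J$. Then the block $\Gamma_{JJ}$ converges in law to a GOE matrix, and up to $o_p(1)$ it does not depend on the choice of such $r$. Blocks with disjoint index sets are asymptotically independent.

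*Proof.* A circle denotes a centered matrix. We have $Q=nI+O_p(\sqrt n)$, and hence
$$(n-q)UU'=Q-\frac{\mathring D}{1-c_2}+O_p(1).$$
By (6.1),
$$T(r)=(1-\theta)E-\theta H-\frac{h\mathring D}{1-c_2}+O_p(h),$$
and $h=o(\varsigma)$. The mean of $(1-\theta)E-\theta H$ is $(n-p)(\mathsf r-rI)$. With $\bar{\mathsf r}=I-\mathsf r$, we have
$$\mathring E=\sqrt n\,\mathsf r^{1/2}\Gamma_1\mathsf r^{1/2}+\sqrt n\big(\mathsf r^{1/2}\Gamma_0\bar{\mathsf r}^{1/2}+\bar{\mathsf r}^{1/2}\Gamma_0'\mathsf r^{1/2}\big)+\sqrt p\,\bar{\mathsf r}^{1/2}\Gamma_2\bar{\mathsf r}^{1/2},$$
$$\mathring H=\sqrt{n-p}\,\bar{\mathsf r}^{1/2}\Gamma_3\bar{\mathsf r}^{1/2},\qquad \mathring D=\sqrt{n-q}\,\Gamma_4.$$
Here $\Gamma_0=X_1W_1'/\sqrt n$, and $\Gamma_1,\dots,\Gamma_4$ are the standardized versions of $X_1X_1'$, $W_1PW_1'$, $W_1(I-P)W_1'$ and $D$.

By the central limit theorem, $\Gamma_1,\dots,\Gamma_4$ converge to independent GOE matrices. The matrix $\Gamma_0$ converges to an independent standard Gaussian matrix, because it involves only $k$ of the $p\to\infty$ coordinates of $W_1$ that enter $\Gamma_2$.

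If $r_\alpha$ and $r_\beta$ are replaced by $r$, the limiting variances in an off-diagonal entry add up to
$$(1-\theta)^2\big(nr^2+2nr(1-r)+p(1-r)^2\big)+\theta^2(n-p)(1-r)^2+\frac{nh^2}{1-c_2}=\varsigma^2.$$
The true coefficients are at most $\sqrt{e_\alpha e_\beta}$ times the replaced ones. On $J\times J$ they are asymptotically equal to them. All assertions follow. ∎

*Proof of Theorem 1.5.* Lemma 3.1(iv) shows that $|u_{ij}|<\infty$ is an equivalence relation. It also shows that $u_\alpha:=(r_\alpha-r_i)/\tau(r_i)\to-\infty$ for $i\le k_0<\alpha$.

Fix a class $J$ with first element $i$, and fix $t\in\mathbb R$. Take $r=r_i+t\tau(r_i)$, $z=\gamma(r)$ and $\kappa=z-d_+$. Then $\kappa/\sigma\to\infty$ and $\kappa^2V(z)\to\infty$. By Lemma 3.3 and Cauchy's estimate, $\mu_1\le d_++\kappa/4$ with probability tending to one, and
$$S(z)-s(z)=o_p(\sqrt{V(z)}),\qquad \sum_j(z-\mu_j)^{-2}=V(z)(1+o_p(1)),\qquad \max_j(z-\mu_j)^{-2}=o_p(V(z)).$$
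Lindeberg's theorem, applied conditionally on $\mu$, shows that
$$\widetilde\Gamma=\frac{R(z)-s(z)I}{\sqrt{V(z)}}$$
is asymptotically a GOE matrix independent of $\mu$. Changing $t$ moves $z$ by $o(\kappa)$. A conditional second moment bound shows that this changes $\widetilde\Gamma$ by $o_p(1)$. Therefore
$$M_n(z)=(n-p)(\mathsf r-rI)+\varsigma\Gamma+\frac{\chi(z)\sqrt{V(z)}}{1-c_2}\big(\widetilde\Gamma+o_p(1)\big).$$

To add the two variances, differentiate (6.1). This gives
$$\frac{\chi^2V}{n-q}=h(1-2z)-\chi+\frac{(1-c_1)\chi}{\gamma'(r)}.$$
Using $h^2+h(1-2z)-\chi=-\theta(1-\theta)$ and (3.1), we obtain
$$\varsigma^2+\frac{\chi^2V}{(1-c_2)^2}=n(1-r)(1-\theta)\Big(2\theta-c_1+\frac{c_2\theta^2}{\vartheta r^2-\varpi}\Big)=(n-p)^2\tau(r)^2.$$
It follows that
$$\frac{M_n(z)}{(n-p)\tau(r_i)}=\mathrm{diag}(u_\alpha-t)+\mathcal Z,\qquad \mathcal Z_{\alpha\beta}=O_p(\sqrt{e_\alpha e_\beta}),$$
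where $\mathcal Z_{JJ}\Rightarrow G_J$, with the same limit for all $t$. By Lemma 3.1(iv), $e_\alpha\le1+o(1+|u_\alpha|)$.

For each $\alpha\notin J$, multiply row and column $\alpha$ by $|u_\alpha|^{-1/2}$. This preserves the inertia, and the resulting matrix converges in law to
$$I_{i-1}\oplus\big(\mathrm{diag}(u_{ij})_{j\in J}+G_J-tI\big)\oplus(-I).$$
The limit is almost surely nonsingular. By (4.1), $\#\{j:\lambda_j>z\}$ therefore converges to $i-1$ plus the number of eigenvalues of $\mathrm{diag}(u_{ij})+G_J$ above $t$. This holds jointly in $t$ and $J$. Finally, $z=\gamma_i+t(1+o(1))\xi(r_i)/\sqrt n$.

Different classes involve disjoint blocks of $\Gamma$ and disjoint coordinates of the $g_j$. Hence the $G_J$ are independent. They are also asymptotically independent of $\mu$ and of the coordinates $\alpha>k_0$ of the $g_j$. ∎

## 7. Fluctuations of the sticking eigenvalues

### 7.1. Proof of Theorem 1.6

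Let $z=d_++\sigma x$, with $x$ in a compact set.

**The case $a\to+\infty$.** We have the identity
$$\frac{M_n(z)}{\chi(z)}=\frac{T(r_c)}{\chi(d_+)}+\Big(\frac1z-\frac1{d_+}\Big)E-\Big(\frac1{1-z}-\frac1{1-d_+}\Big)H+\frac{U\mathcal G_n(x)U'}{\sigma}.$$
Multiply it by $\sigma(1-c_2)$, and apply Lemma 6.1 with $r=r_c$. By (3.1), the deterministic term becomes exactly $\mathsf w=\mathrm{diag}(w_1,\dots,w_k)$. Also
$$\frac{r_\alpha}{r_c}=1+w_\alpha\sqrt{\frac\sigma\Delta},\qquad \frac{1-r_\alpha}{1-r_c}=1-w_\alpha\sqrt{\frac{r_c\sigma}{1-d_+}},$$
so $e_\alpha\le1+|w_\alpha|$ for large $n$.

At $r=r_c$ we have $\theta\le d_+$, $(1-r)(1-\theta)\le2(1-d_+)$ and $h^2\le d_+^2(1-d_+)$. Hence $\varsigma^2\le6n\chi(d_+)$, and
$$\sigma\varsigma/\chi(d_+)\le C(\sigma/\Delta)^{1/4}\to0.$$
The positive semidefinite matrices $E$ and $H$ satisfy $\mathbb EE_{\alpha\alpha}\le nd_+e_\alpha$ and $\mathbb EH_{\alpha\alpha}\le2Be_\alpha$. Their contributions are controlled by Lemma 3.1(i). Altogether,
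$$\frac{\sigma(1-c_2)}{\chi(z)}M_n(z)=\mathsf w+\hat U\mathcal G_n(x)\hat U'+\mathcal R(x),\qquad \hat U=I+o_p(1),\tag{7.1}$$
where $\sup_x|\mathcal R_{\alpha\beta}(x)|=o_p\big(\sqrt{(1+|w_\alpha|)(1+|w_\beta|)}\big)$.

Whenever $|\omega_\alpha|=\infty$, multiply row and column $\alpha$ by $|w_\alpha|^{-1/2}$. By Lemma 3.4, the matrix then converges in law to
$$I_{k_0}\oplus(\mathcal G(x)+\Omega)\oplus(-I).$$
Since $\mathcal G$ is strictly decreasing between its poles, this limit is almost surely defined and nonsingular for all $x$ outside a countable set. By (4.1), jointly for finitely many such $x$,
$$\#\{i:\lambda_i>z\}\Rightarrow k_0+\#\{j:\mathfrak a_j>x\}+\operatorname{ind}(\mathcal G(x)+\Omega).$$
The $\Lambda_i$ are finite, by the last assertion of Lemma 3.4. This proves the convergence in (i). The limit involves only $\mu$ and the coordinates $\alpha>k_0$ of the $g_j$, so independence follows from the end of Section 6.

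For (iii), let $w_*=\min_\alpha|w_\alpha|\to\infty$, and evaluate (7.1) at $x=x_i\pm K/w_*$. The limiting points $\mathfrak a_j$ are distinct, so Lemma 3.4 gives $\|\mathcal G_n(x)\|\le\|g_i\|^2w_*/K+O_p(1)$. After conjugation by $|\mathsf w|^{-1/2}$, the matrix in (7.1) is therefore
$$\operatorname{sign}(\mathsf w)+O(\|g_i\|^2/K)+o_p(1).$$
For large $K$ its index is $k_0$ with probability close to one. Now (4.1) gives $\lambda_{k_0+i}-\mu_i=O_p(\sigma/w_*)$. The same argument applies to $\mathsf r=0$, where $w_*=\sqrt{\Delta/\sigma}$. Coupling the two models so that they share $\mu$ proves (iii).

**The case $a\to-\infty$.** Now $r_c>1$, and each $w_i$ is at most
$$\bar w=\sqrt{\Delta/\sigma}\,(1/r_c-1)=-\sqrt{\frac{1-d_+}{\sigma r_c}}.$$
The first expression for $r_c\ge2$, and the second for $r_c\le2$, show that $\bar w\to-\infty$.

Since $(1-z)E-zH\preceq(1-z)Q$, we have $M_n(z)\preceq\chi(z)U(D/z+R(z))U'$. Here $c_1>1/2$, so $n-q\le2nd_+$. Lemma 3.1(i) then gives
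$$\sigma\Big(\frac Dz+R(z)\Big)=\sigma\Big(\frac{n-q}{d_+}-\frac B{1-d_+}+s(d_+)\Big)I+\mathcal G_n(x)+o_p(1).$$
By (3.1) and (3.2), the bracket equals $n\vartheta(1-r_c)/\chi(d_+)=\bar w/\sigma$. Thus $\operatorname{ind}M_n(z)=0$ with probability tending to one. Together with (4.1) and Lemma 3.4, this proves (i) and (ii). ∎

### 7.2. Proof of Theorem 1.7

Put $y_j=pq(1-\mu_j)$. For $A\ge1$, Theorem 1.3(ii) gives $(y_j)\Rightarrow(\mathfrak b_j)$. The case $A=0$ follows by two applications of Lemma 3.5. First, $\mathrm{Jac}(m,0,B)$ is dominated by $\mathrm{Jac}(m,1,B)$. Second, given its smallest point, its other points dominate $\mathrm{Jac}(m-1,2,B)$.

By (3.3),
$$\frac1{pq}s\Big(1+\frac\zeta{pq}\Big)\to\frac{\sqrt{B^2+4\zeta}-B}{2\zeta}.$$
On the event $y_L\ge t$, we have $\sum_{j>L}y_j^{-1}\le\frac2{pq}\Re S(1+\mathrm it/(pq))$. For large fixed $t$, Lemma 3.2 bounds the limit superior of the mean of the right side by $Ct^{-1/2}$. The tails of $\sum y_j^{-1}$ are therefore uniformly small in probability. Consequently
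$$\mathcal B_n(y)=\sum_j\frac{y\,g_jg_j'}{y_j-y}\qquad\text{and}\qquad \mathcal B_n^0=\sum_j\frac{g_jg_j'}{y_j}$$
converge in law, jointly with $(y_j)$, to the same series built from $(\mathfrak b_j)$.

Let $z=1-y/(pq)$ and $\mathsf v=\mathrm{diag}(v_i)$. Since $n-p=q+a$ and $n-q=p+a$,
$$\frac pnM_n(z)=\frac yq\cdot\frac Qn-\mathsf v^{1/2}(I+o_p(1))\mathsf v^{1/2}+z\hat U(\mathcal B_n(y)-D_0)\hat U',\tag{7.2}$$
where $\hat U=\sqrt{p/n}\,U=I+o_p(1)$. Rescale the rows and columns with $\bar v_\alpha=\infty$ and apply (4.1), as in Section 7.1. This proves (i).

As $y\downarrow0$, the limiting index tends to the nullity of $D_0+\bar{\mathsf v}$. This gives the number of vanishing $\Xi_i$.

Next we identify the limit of $\mathcal B_n^0$. If $a\ge0$, take $z=1$ in (4.2). Then $-N_0\sim\mathcal W_{q-k}(q-k+a)$. By [19, Theorem 3.2.11], given $G$, the matrix $(-G'N_0^{-1}G)^{-1}$ is Wishart with $a+k$ degrees of freedom and covariance $(G'G)^{-1}$. As $G'G/q\to I$ and $D/p\to I$, we obtain
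$$(\mathcal B_n^0)^{-1}\Rightarrow\mathcal W_k(B+k).$$
The limit law of $\mathcal B_n^0$ depends only on $B$, so this also holds for $a<0$.

Put $\mathsf u=\hat UD_0\hat U'+\mathsf v$, and fix $\varepsilon>0$. By (7.2), there is $y_0>0$ such that, for large $n$ and with probability at least $1-\varepsilon$,
$$(1-\varepsilon)y\mathcal B_n^0-(1+\varepsilon)\mathsf u\preceq\frac pnM_n(z)\preceq(1+\varepsilon)y\mathcal B_n^0-(1-\varepsilon)\mathsf u\quad\text{for all }0<y<y_0.$$
Hence, if $\Xi_i=0$, the ratio of $pq(1-\lambda_i)$ to the $i$th smallest eigenvalue of $(\mathcal B_n^0)^{-1}\mathsf u$ tends to $1$.

The matrices $\hat U$, $D_0$ and $\mathcal B_n^0$ are independent, and the law of $\hat UD_0\hat U'$ converges to $\mathcal W_k(a_-)$ in total variation. We may thus couple so that $\hat UD_0\hat U'=W_0$ with probability tending to one, and $(\mathcal B_n^0)^{-1}\to W$ in probability. This proves (ii). ∎

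## 8. Proofs of Lemmas 3.1–3.4

### 8.1. Proof of Lemma 3.1

(i) Replacing $(p,q)$ by $(n-q,n-p)$ preserves $N,A,B,d_\pm$ and $\Delta$, so we may assume $a>0$. Then $d_+\le4c_1$ and $1-d_+\le\vartheta$. Hence
$$(\Delta/\sigma)^{3/2}=n\Delta^2/\chi(d_+)\ge N/4.$$
If $1-d_+\le\Delta$, then
$$\Big(\frac{1-d_+}\sigma\Big)^{3/2}=\frac B{d_+}\sqrt{\frac\Delta{1-d_-}}\ge\frac B{\sqrt5}.$$
This proves the first two limits. The other two follow from
$$\frac{n\sigma^2}{d_+}=(1-d_+)\sqrt{\frac\sigma\Delta},\qquad \frac{B\sigma^2}{(1-d_+)^2}=d_+\sqrt{\frac\sigma\Delta+\frac{4\sigma}{1-d_+}}.$$

(ii) and (iii). The density of $\nu$ at $d_+-y$ is
$$\frac{\sqrt y}{\pi\sigma^{3/2}}\cdot\frac{\sqrt{1-y/(4\Delta)}}{(1-y/d_+)(1+y/(1-d_+))}.$$
Since $d_+\ge4\Delta$, the second factor is at most $(1-y/(4\Delta))^{-1/2}$. It is at least $c$ when $y\le\min(\Delta,1-d_+)$. Integration gives (ii) and the second claim of (iii). The first claim of (iii) follows from (3.2), part (i) and $A\le nd_+$.

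(iv) Let $\rho=r/r_c$ and $w=\sqrt{\Delta/\sigma}(\rho-1)$, so that $\rho=o(w)$. Then $(\gamma(r)-d_+)/\sigma=w^2/\rho\to\infty$. Also $2\vartheta r+d_0\le d_+\rho$ and $\gamma'(r)\ge\vartheta(\rho-1)/\rho$. Therefore
$$\tau(r)^2\Big(\frac1{1-r}+\frac1{r-r_c}\Big)^2\le\frac{\chi(d_+)\rho^2}{n\Delta^2(\rho-1)^3}=\frac{\rho^2}{w^3}\to0.$$
The last assertion follows from (3.1). ∎

### 8.2. Proof of Lemma 3.2

Lemma 4.1 with $\mathsf r=0$ couples $\mu$ with $\mathring\lambda\sim\mathrm{Jac}(N,A,B)$ so that $\mu_1\le\mathring\lambda_1$ and the two counting functions differ by at most $k$. Their Stieltjes transforms then differ by at most $\pi k/\eta$. It therefore suffices to prove Lemma 3.2 and Lemma 3.3(i) for $k=0$.

We use loop equations, in the manner of Bourgade, Mody and Pain [6], with a test function that makes the constants independent of $N,A,B$. Put $\Upsilon=S-s$, $\Psi=S-\tilde s$ and $u(t)=\chi(t)/(z-t)$. We have
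$$u(t)=\frac{\chi(z)}{z-t}+t+z-1.\tag{8.1}$$
Integrate by parts along the vector field $\sum_ju(\mu_j)\partial_j$. There are no boundary terms, since $u(0)=u(1)=0$. By (8.1) and (3.3), for every $C^1$ function $\Phi$,
$$\mathbb E\Big[\Big(\Upsilon\Psi+\sum_j\frac{\chi(\mu_j)}{\chi(z)(z-\mu_j)^2}\Big)\Phi\Big]+\frac2{\chi(z)}\mathbb E\sum_ju(\mu_j)\partial_j\Phi=0.\tag{8.2}$$

Define
$$\mathcal E=\sum_j\frac{\chi(\mu_j)}{|\chi(z)||z-\mu_j|^2},\qquad \mathcal E_*=\int\frac{\chi(t)\,\nu(dt)}{|\chi(z)||z-t|^2}.$$
By (8.1), $\Im(\chi S)=-\eta(N+|\chi|\mathcal E)$, and the same holds for $s$ and $\mathcal E_*$. Since $\tilde s=B/(1-z)-A/z-s$, we also have $\Im(\chi\tilde s)>0$ and $\Im\tilde s\ge|\Im s|$. Consequently
$$|\Psi|\ge\eta\mathcal E,\qquad |\Psi|\ge|\Im s|,\qquad \mathcal E\le\frac{|\Upsilon|}\eta+\mathcal E_*,\qquad \sum_j\frac{|u(\mu_j)\partial_jS|}{|\chi(z)|}\le\frac{\mathcal E}\eta.\tag{8.3}$$

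Take $\Phi=|\Upsilon|^{m-2}\overline\Upsilon/\Psi$ in (8.2). Then (8.3) gives
$$\mathbb E|\Upsilon|^m\le\frac C\eta\Big(1+\frac1{\eta|\Im s|}\Big)\mathbb E|\Upsilon|^{m-1}+\frac C{\eta^2}\mathbb E|\Upsilon|^{m-2}.$$
Hölder's inequality completes the proof. ∎

### 8.3. Proof of Lemma 3.3

(i) Let $\kappa=\sigma x\le1-d_+$ with $x\ge K$, where $K$ and $n$ are large. Set
$$\rho=1+\kappa/\Delta,\qquad \eta=\tfrac12V(d_++\kappa)^{-1/2},\qquad z=d_++\kappa+\mathrm i\eta.$$
By Lemma 3.1(ii), $\eta/\kappa\asymp(\rho/x)^{3/4}$. In particular $\eta\le\kappa$, and so $1/8\le\eta|\Im s(z)|\le1/4$. By Lemma 3.2, all moments of $\mathcal X=\eta|\Upsilon|$ are bounded.

We have
$$|\chi(z)f(z)|\ge cn\sqrt{\kappa\Delta\rho},\qquad |\chi(z)|\le C\chi(d_+)\rho,\qquad |\chi(z)|\mathcal E_*\le Cn\sqrt\Delta\,(\kappa/\rho)^{3/2}\kappa^{-2}.$$
It follows that $1/(\eta|f|)$ and $\eta\mathcal E_*/|f|$ are both at most $Cx^{-3/4}$.

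Now take $\Phi=|\Upsilon|^{m-2}\overline\Upsilon$ in (8.2), and use $\Psi=\Upsilon-f$. By (8.3),
$$\eta|f|\,\mathbb E\mathcal X^m\le\mathbb E\mathcal X^{m+1}+C\,\mathbb E\big[(\mathcal X+\eta^2\mathcal E_*)(\mathcal X^{m-1}+\mathcal X^{m-2})\big].$$
A first application gives $\mathbb E\mathcal X^m\le Cx^{-3/4}$ for every $m\ge2$. A second gives $\mathbb E\mathcal X^4\le Cx^{-3/2}$.

If some $\mu_j$ lies within $\eta$ of $d_++\kappa$, then $\eta|\Im S|\ge1/2$, and hence $\mathcal X\ge1/4$. This event has probability at most $Cx^{-3/2}$. The interval $[d_++\kappa,d_++2\kappa]\cap[0,1]$ is covered by $Cx^{3/4}$ such windows. Summing over dyadic values of $x$ gives $\mathbb P(x_1>K)\le CK^{-3/4}$.

(ii) On the circle $z=d_++\kappa+\frac\kappa2e^{\mathrm i\phi}$, we have
$$|\Im z\,\Im s(z)|\ge c\kappa^2V(d_++\kappa)\sin^2\phi\ge c\sin^2\phi.$$
Lemma 3.2 gives $\|\Upsilon(z)\|_4\le C\kappa^{-1}|\sin\phi|^{-3}$. On the event $\mu_1\le d_++\kappa/4$, the function $|\Upsilon|^{1/4}$ is subharmonic in the disc. Its supremum over the concentric disc of half the radius is at most three times its mean over the circle. Minkowski's inequality in $L^{16}$ and the integrability of $|\sin\phi|^{-3/4}$ prove the claim. ∎

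### 8.4. Proof of Lemma 3.4

We first locate the points $x_j$, then control the field of the distant points, and finally compare with the ensemble in Theorem 1.3(i). Conditioning on distant particles goes back to Bourgade, Erdős and Yau [5]. The use of monotonicity to identify an edge limit is inspired by Aggarwal and Huang [1].

**Step 1: locations.** We claim that, for each $\delta\in(0,1)$,
$$\lim_{L\to\infty}\sup_{L'>L}\limsup_n\mathbb P\Big(\max_{L<j\le L'}|x_j+\beta_j|>\delta\Big)=0.\tag{8.4}$$
Let $m_\rho(\zeta)=\int(\zeta-x)^{-1}\rho(dx)$, for a finite measure $\rho$ supported in $(-\infty,t)$. For $\zeta=-t+\mathrm i\eta$, Pleijel's inequality reads
$$\Big|\pi\rho((-t,\infty))-\Im\int_t^\zeta m_\rho+\eta\Re m_\rho(\zeta)\Big|\le\frac\pi2\eta|\Im m_\rho(\zeta)|.$$
It follows by integrating $0\le\phi-\sin\phi\cos\phi\le\frac\pi2\sin^2\phi$, which holds on $[0,\pi/2]$.

Apply it to $\sum\delta_{x_j}$ and to the rescaled $\nu$, with $t$ large and $\eta=t^{-1/2}$, along the path
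$$t\to t+\mathrm it\to-t+\mathrm it\to\zeta.$$
On the part within distance $t/4$ of $t$, use Lemma 3.3(ii). On the rest, Lemmas 3.1(iii) and 3.2 bound the $L^4$ norm of the difference of the two transforms by $C$ divided by the imaginary part of the argument. The term on the right of Pleijel's inequality is $O(1)$ in $L^4$. Hence
$$\limsup_n\Big\|\mathbf 1\{x_1\le t/4\}\Big(\#\{j:x_j>-t\}-\frac2{3\pi}t^{3/2}\Big)\Big\|_4\le C\log t.$$

A deviation larger than $\delta\sqrt t/8$ on this event thus has probability at most $C\delta^{-4}t^{-2}\log^4t$. This bound is summable over the grid $t\in\frac\delta2\mathbb Z$, $t\ge t_0$. If no such deviation occurs at the grid points of $[t_0,t_1]$, then $|x_j+\beta_j|\le\delta$ whenever $\beta_j\in[t_0+1,t_1-1]$. Together with Lemma 3.3(i), this proves (8.4). It also shows that $\max_{j\le L}|x_j+\beta_j|$ is tight as $n\to\infty$, uniformly in $L$.

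**Step 2: the distant points.** Define
$$F_L(\zeta)=\sum_{j>L}\frac1{\zeta-x_j}-\sigma s(d_+)+\frac2\pi\sqrt{\beta_L}.$$
We claim that, for every $K$,
$$\sum_{j>L}x_j^{-2}+\sup_{|x|\le K}|F_L(x)|\to0\quad\text{in probability, as }n\to\infty\text{ and then }L\to\infty.\tag{8.5}$$

If $x_L\le-t$, then $\sum_{j>L}x_j^{-2}\le2\sigma|\Im S(d_++\mathrm i\sigma t)|/t$. By Lemmas 3.1(iii) and 3.2, the mean of the right side is at most $Ct^{-1/2}$ for large $n$. This handles the first term. It also shows that, for fixed $T$, the difference $\sup_{|x|\le K}|F_L(x)-F_L(\mathrm iT)|$ is negligible. Now write
$$\begin{aligned}F_L(\mathrm iT)={}&\Big[\sigma S(d_++\mathrm i\sigma T)-\sigma s(d_+)+\sqrt{\mathrm iT}\Big]-\sum_{j\le L}\Big[\frac1{\mathrm iT-x_j}-\frac1{\mathrm iT+\beta_j}\Big]\\&-\Big[\sum_{j\le L}\frac1{\mathrm iT+\beta_j}-\frac2\pi\sqrt{\beta_L}+\sqrt{\mathrm iT}\Big].\end{aligned}$$
We bound the three terms.

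- The first is $O_p(1/T)$, by Lemma 3.2.
- The second is $O_p(T^{-1/2})$, by Step 1 and $\sum_j(T^2+\beta_j^2)^{-1}\le CT^{-1/2}$.
- In the third, the sum differs by $O(1/T)$ from $\int_0^{\beta_L}\frac{\sqrt y\,dy}{\pi(\mathrm iT+y)}$. This integral equals $\frac2\pi\sqrt{\beta_L}-\sqrt{\mathrm iT}+o(1)$ as $L\to\infty$.

Taking $T$ large proves (8.5).

Given $\mu$, the series $\sum_{j>L}(g_jg_j'-I)/(x-x_j)$ has second moment at most $C\sum_{j>L}x_j^{-2}$ at $x=0$. If $x_L\le-2K$, its derivative on $[-K,K]$ is bounded by $C\sum_{j>L}(1+\|g_j\|^2)x_j^{-2}$. So (8.5) implies the displayed estimate of Lemma 3.4.

**Step 3: comparison.** Let $(x_j')$ be the rescaled null eigenvalues for $(p,q,n)=(2m,m,5m)$, with $m\to\infty$, independent of $(x_j)$. They satisfy Steps 1 and 2, and they converge to $(\mathfrak a_j)$ by Theorem 1.3(i).

Fix $\delta,\varepsilon\in(0,1)$, and make three choices in order. Each is made so that the stated bounds hold for both ensembles with probability at least $1-\varepsilon$, for large $n$.

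1. Choose $K$ by Lemma 3.3(i), so that the top point is at most $K$.
2. Choose $L$ by (8.4), so that the points with $L<j\le L'$ are within $\delta$ of $-\beta_j$, for any fixed $L'$.
3. With $K'=K+\beta_{L+1}+5$, choose $L'$ by (8.5), so that $\sup_{|x|\le K'}|F_{L'}(x)|\le\delta/(2K'^2)$.

The events in 2 and 3 depend only on the points with index $j>L$. Condition on these points and assume that these events hold. Condition also on $x_1\le K$. Put $\tilde x_j=x_j'+4\delta$, so that $\tilde x_j\ge x_j+2\delta$ for $L<j\le L'$.

Both $(x_j)_{j\le L}$ and $(\tilde x_j)_{j\le L}$ now have densities of the form in Lemma 3.5, with weights $\psi_1$ and $\psi_2$. The weight $\psi_1$ is supported on $(x_{L+1},K]$, and there, with $z=d_++\sigma u$,
$$(\log\psi_1)'(u)=\sum_{j>L}\frac1{u-x_j}+\frac\sigma2\Big(\frac{A-1}z-\frac{B-1}{1-z}\Big).$$
By (3.2) and Lemma 3.1(i), this equals
$$\sum_{L<j\le L'}\frac1{u-x_j}+F_{L'}(u)-\frac2\pi\sqrt{\beta_{L'}}+o(1).$$
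The analogous formula holds for $\psi_2$, which is positive on $(\tilde x_{L+1},K]$ and vanishes to the left of this interval. On this interval, therefore,
$$\Big(\log\frac{\psi_2}{\psi_1}\Big)'(u)\ge\frac1{u-\tilde x_{L+1}}-\frac1{u-x_{L+1}}-\frac\delta{K'^2}-o(1)\ge\frac\delta{K'^2}-o(1)>0.$$
Lemma 3.5 applies. For every increasing Lipschitz function $\varphi$ of finitely many coordinates, with values in $[0,1]$, we obtain
$$\limsup_n\mathbb E\varphi((x_j))\le\mathbb E\varphi((\mathfrak a_j+4\delta))+5\varepsilon.$$
Exchanging the two ensembles gives the reverse inequality, with $-4\delta$ and $-5\varepsilon$. Letting $\delta,\varepsilon\to0$ proves $(x_j)\Rightarrow(\mathfrak a_j)$.

Combined with Step 2, this shows that the partial sums defining $\mathcal G$ are Cauchy in probability, and that $\mathcal G_n$ converges to $\mathcal G$ jointly with $(x_j)$. Finally, apply Lemma 3.3(ii) with $\kappa=\sigma x$, together with Lemma 3.1(ii) and (iii). As $n\to\infty$, the conditional mean of $\mathcal G_n(x)$ given $\mu$ is $(-\sqrt x+O_p(1/x))I$, and its entries have conditional variance $O_p(x^{-1/2})$. This gives the last assertion. ∎

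## References

1. A. Aggarwal and J. Huang. Strong characterization for the Airy line ensemble. arXiv:2308.11908.
2. Z. Bao, J. Hu, G. Pan and W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.* 47 (2019). arXiv:1704.02408.
3. Z. Bao, D. Wang and Y. Zhu. Eigenvector distribution of random matrices under critical finite-rank deformations. arXiv:2605.30779.
4. A. Bloemendal and B. Virág. Limits of spiked random matrices II. *Ann. Probab.* 44 (2016).
5. P. Bourgade, L. Erdős and H.-T. Yau. Edge universality of beta ensembles. *Comm. Math. Phys.* 332 (2014).
6. P. Bourgade, K. Mody and M. Pain. Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.* 390 (2022).
7. A. Bykhovskaya and V. Gorin. High-dimensional canonical correlation analysis. arXiv:2306.16393.
8. A. Bykhovskaya, V. Gorin and S. Sodin. How weak are weak factors? Uniform inference for signal strength in signal plus noise models. arXiv:2507.18554.
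9. J. M. Dickey. Matricvariate generalizations of the multivariate t distribution and the inverted multivariate t distribution. *Ann. Math. Statist.* 38 (1967).
10. A. Edelman and B. D. Sutton. The beta-Jacobi matrix model, the CS decomposition, and generalized singular value problems. *Found. Comput. Math.* 8 (2008).
11. M. J. Feldman. Spiked singular values and vectors under extreme aspect ratios. arXiv:2104.15127.
12. D. Holcomb and G. R. Moreno Flores. Edge scaling of the β-Jacobi ensemble. *J. Stat. Phys.* 149 (2012). Theorem numbers refer to arXiv:1203.4170.
13. Z. Hou, X. Zhang, Z. Bai and J. Hu. Spiked eigenvalues of noncentral Fisher matrix with applications. *Bernoulli* 29 (2023).
14. I. M. Johnstone. Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence. *Ann. Statist.* 36 (2008).
15. S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10 (1980).
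16. Y. Li, B. Valkó and J. Xu. Soft edge limit of the Laguerre beta-ensemble at the lower edge. arXiv:2607.08536.
17. Z. Ma and F. Yang. Sample canonical correlation coefficients of high-dimensional random vectors with finite rank correlations. *Bernoulli* 29 (2023).
18. E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.
19. R. J. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.
20. J. A. Ramírez and B. Rider. Spiking the random matrix hard edge. *Probab. Theory Related Fields* 169 (2017).
21. K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8 (1980).
22. F. Yang. Limiting distribution of the sample canonical correlation coefficients of high-dimensional random vectors. *Electron. J. Probab.* 27 (2022).
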